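# The Window Marginals of Mixing Solutions of Stochastic Difference Equations Need Not Form a Borel Set

Claude

*Autonomous unpublished manuscript*

## Abstract

Hochsprung, Runge and Gerhardus proved a global Markov property for stationary, non-anticipating, strongly mixing solutions of stochastic difference equations. For a finite causal graph with finite-valued observed variables, the Markov property can be completed to an exact description of the model by finitely many polynomial constraints. We show that for time series, countably many Borel constraints need not suffice. Our example has maximal lag two, one real-valued latent component and two finite-valued observed components. For suitable large alphabets, the possible distributions of two consecutive observations form a non-Borel subset of a finite-dimensional simplex. Every analytic subset of the unit interval is the intersection of this set with a line segment. All points of these segments are attainable if mixing is replaced by the Markov property that it implies. We also obtain a rational distribution that is attained by mixing solutions, but by none whose mixing coefficients have a computable bound tending to zero.

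## 1 INTRODUCTION

A causal graph restricts the distributions that can be observed. The best-known restrictions are the conditional independencies given by d-separation. Latent variables lead to further ones, such as Verma constraints and Bell inequalities.

For finite acyclic graphs with finite-valued observed variables, these restrictions are understood in principle. The latent variables can be taken to have bounded cardinality, so the model is a closed semialgebraic set [Rosset et al., 2018, Fraser, 2020]. Its equality constraints are those of the nested Markov model [Evans, 2018]. The inflation hierarchy eventually excludes every distribution outside it [Navascués and Wolfe, 2020].

For time series indexed by $\mathbb Z$, even d-separation needs an argument. Hochsprung et al. [2024] supply one for stationary, non-anticipating, $\alpha$-mixing solutions. They project the full time graph to a finite *cutoff graph* and show that the distribution in a finite window is Markov with respect to it. Gerhardus et al. [2023] compute related projections that preserve separation exactly. One may hope to continue as in the finite case, adding constraints until the window distributions of mixing solutions are characterized.

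We show that this is impossible, already for three component series and a window of length two. The set to be characterized can be non-Borel. The obstruction comes from the mixing assumption. In our example, mixing first makes the even and odd time points of a latent series independent, through the theorem of Hochsprung et al. It then forces the latent series to leave each of infinitely many regions of its state space, without prescribing how soon.

The closest negative result that we know is due to Wang and Navascués [2018]. They show that nearest-neighbour marginals of translation-invariant fields on $\mathbb Z^2$ need not form a semialgebraic set, and that exact optimization over them is undecidable. Their sets are still compact and convex, and the analogous sets on $\mathbb Z$ are polytopes. Li [2024] proves undecidability for the independencies implied by a pair of Bayesian networks. We know of no earlier graphical model with finitely many observable outcomes that fails to be Borel.

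Several ingredients have precedents:

- Aanderaa and Lewis [1974] encode computations by comparing two sequences under all relative shifts.
- Peterson and Reif [1979] and Pnueli and Rosner [1990] check successive machine configurations produced by parties that cannot communicate.
- Recurrence and infinite branching lead to $\Sigma^1_1$-complete problems in Harel [1986] and Kuske and Lohrey [2010].
- Vanishing sums of squares force infinite structures in the theory of graph limits [Lovász and Szegedy, 2011].

We add a way to extract an infinite witness from mixing, and a way to make the window distribution exactly independent of that witness. The second step is essential. Without it one would only control a projection of the model, and Borel sets can have non-Borel projections.

**Section 2** defines the model and states the main theorem, which **Section 3** proves. **Section 4** derives the consequences for constraints and mixing rates, and **Section 5** concludes. The **Supplementary Material (SM)** contains three auxiliary proofs. We assume familiarity with d-separation, finite automata and Turing machines.

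## 2 SETUP

**Section 2.1** collects notation and standard facts. **Section 2.2** states the main theorem, and **Section 2.3** examines its assumptions.

### 2.1 NOTATION

We write $\mathbb N=\{1,2,\dots\}$ and $\mathbb N_0=\mathbb N\cup\{0\}$. The length of a word $w$ is $|w|$, and $w^n$ is its $n$-fold repetition.

A subset of a Polish space is *analytic* if it is a projection of a Borel set. We write $\Sigma^1_1$ for the effective (lightface) version of this class. It contains the arithmetical sets and is closed under finite unions and intersections, computable preimages and projections. We use three standard facts [Rogers, 1967, Moschovakis, 2009].

- **(D1)** If $B$ is finite and $\mathcal S\subseteq B^{\mathbb N}$ is $\Sigma^1_1$, there is a decidable relation $R$ such that $b\in\mathcal S$ if and only if some $z\in\mathbb N_0^{\mathbb N}$ satisfies $R(b_1\dots b_j,z_1\dots z_j)$ for all $j$.
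- **(D2)** There is a $\Sigma^1_1$ set $Y\subseteq\{0,1\}^{\mathbb N}\times[0,1]$ whose sections are exactly the analytic subsets of $[0,1]$. Some of these are not Borel.
- **(D3)** There is a $\Sigma^1_1$-complete set $J\subseteq\mathbb N$. No such set is arithmetical.

### 2.2 WINDOW MARGINALS OF STOCHASTIC DIFFERENCE EQUATIONS

Let $\boldsymbol X_t=(U_t,A_t,C_t)$ for $t\in\mathbb Z$. The component $U_t$ is real-valued and latent. The components $A_t$ and $C_t$ are observed and take values in finite alphabets $\mathcal A$ and $\mathcal C$. We consider the equations

$$
U_t=f_U(U_{t-2},\epsilon^U_t),\qquad A_t=f_A(U_t,\epsilon^A_t),\qquad C_t=f_C(U_{t-1},U_t,\epsilon^C_t),\tag{1}
$$

with arbitrary measurable functions and noise distributions. The full time graph is a subgraph of the graph $\mathcal G$ with edges

$$U_{t-2}\to U_t,\qquad U_t\to A_t,\qquad U_{t-1}\to C_t\leftarrow U_t .$$

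We keep the numbering of assumptions from Hochsprung et al. [2024]. Their acyclicity assumption (A1) is automatic here.

- **(A0)** The noise vectors $\boldsymbol\epsilon_t$ are i.i.d. and have independent components.
- **(A2)** The process $\boldsymbol X$ is strictly stationary.
- **(A3)** For every $t$, $(\boldsymbol X_s)_{s\le t}$ and $(\boldsymbol\epsilon_s)_{s>t}$ are independent.
- **(A4)** $\alpha(m)\to0$, where $\alpha(m)$ is the supremum of $|P(E\cap F)-P(E)P(F)|$ over $E\in\sigma(\boldsymbol X_t:t\le0)$ and $F\in\sigma(\boldsymbol X_t:t\ge m)$.

A solution is *globally Markov* if d-separation of finite sets in $\mathcal G$ implies the corresponding conditional independence.

**Definition 1 (Window models).** The *window law* of a solution is the law of $((A_0,C_0),(A_1,C_1))$. It is a probability vector indexed by $(\mathcal A\times\mathcal C)^2$, whose elements we call *cells*. Let $\mathcal M_{\rm mix}$ be the set of window laws of solutions satisfying (A0)–(A4). Let $\mathcal M_{\rm Markov}$ be the set of window laws of globally Markov solutions satisfying (A0)–(A3).

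Theorem 1 of Hochsprung et al. [2024] says that, under (A0)–(A4), d-separation of finite sets in the full time graph implies conditional independence. Since d-separation passes to subgraphs, such solutions are globally Markov. Hence $\mathcal M_{\rm mix}\subseteq\mathcal M_{\rm Markov}$.

**Theorem 1 (Universality of the window model).** *For every $\Sigma^1_1$ set $S\subseteq[0,1]^2$, there are finite alphabets $\mathcal A,\mathcal C$ and an injective affine map $\theta\mapsto p_\theta$ with rational coefficients such that, for all $\theta\in[0,1]^2$:*

1. *$p_\theta\in\mathcal M_{\rm Markov}$;*
2. *$p_\theta\in\mathcal M_{\rm mix}$ if and only if $\theta\in S$.*

We construct solutions with the following routine lemma, proved in Section A.1 of the SM.

**Lemma 1.** *Let $(U_{2i})$ and $(U_{2i+1})$ be independent copies of a stationary Markov chain on a countable set. Generate $A_t$ from $U_t$, and $C_t$ from $(U_{t-1},U_t)$, conditionally independently and by fixed kernels. The resulting process has the law of a globally Markov solution of (1) satisfying (A0)–(A3). If the chain is irreducible and aperiodic, (A4) holds too.*

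### 2.3 THE ROLE OF THE ASSUMPTIONS

**Without time invariance:** The only d-separation among the four observed window variables is that of $A_0$ and $A_1$ by the empty set. On a finite time interval, with equations allowed to depend on $t$, nothing more is implied.

Indeed, take any law under which $A_0$ and $A_1$ are independent. Let all odd-time $U_t$ carry the value of $A_1$. Let all even-time $U_t$ carry the value of $A_0$ and an independent uniform variable. Both $C_0$ and $C_1$ see all three quantities, so they can have any joint conditional law. Thus the finite causal model on the cutoff graph is described by one independence statement.

**Without mixing:** Theorem 1 shows that $\mathcal M_{\rm mix}$ and $\mathcal M_{\rm Markov}$ can differ in a very complicated way. Nevertheless, they always have the same closure.

**Proposition 1.** *Let $D$ be the number of cells and let $N\ge2$. Every $p\in\mathcal M_{\rm Markov}$ is within total variation distance $3/N+\sqrt{D/(2N)}$ of the window law of a solution that satisfies (A0)–(A4) and has $N^2$ latent states. Moreover, the distance from a rational vector to $\mathcal M_{\rm mix}$ can be computed to any prescribed accuracy.*

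The proof is in Section A.2 of the SM. For this graph and window, every closed constraint implied by (A0)–(A4) therefore already follows from (A0)–(A3) and the Markov property.

## 3 PROVING THE UNIVERSALITY THEOREM

In a globally Markov stationary solution, the sequences

$$x=A_0A_2A_4\dots\qquad\text{and}\qquad y=A_1A_3A_5\dots\tag{2}$$

are independent because they have no common ancestor. They have the same law by stationarity. We use $C$ to record the state of a finite automaton that compares them.

**Section 3.1** expresses membership in $S$ by an infinite computation. **Section 3.2** defines the comparisons and shows that a window law can enforce them. **Section 3.3** constructs $p_\theta$ and solutions attaining it (**Lemma 4**). **Section 3.4** recovers an infinite computation from any mixing solution with that window law (**Lemma 5**).

### 3.1 ENCODING THE SET BY A COMPUTATION

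Let $B=\{0,1\}^3$. We call its elements *digits*, index their coordinates by $0,1,2$, and write $\mathbf 0=(0,0,0)$. For $b\in B^{\mathbb N}$, put $\operatorname{val}(b)=\sum_k2^{-k}b_k$. The set

$$\mathcal S=\{b:\operatorname{val}(b)=\lambda(1,\theta_1,\theta_2)\text{ for some }\lambda>0,\ \theta\in S\}$$

is $\Sigma^1_1$. Let $\circ$ be a blank letter.

**Lemma 2.** *There is a deterministic one-tape Turing machine with the following behaviour on the infinite inputs*

$$\triangleright\, b_1\circ^{n_1}b_2\circ^{n_2}\cdots,\qquad b\in B^{\mathbb N},\ n\in\mathbb N_0^{\mathbb N}.$$

*If all digits are $\mathbf0$, it never halts. Otherwise, let $k_1$ be the index of the first nonzero digit. Then $b\in\mathcal S$ if and only if the machine never halts for some $n$. In that case one can take $n_k=0$ for $k\le k_1$.*

*Proof.* Take $R$ from (D1). The machine first searches for $k_1$. Using a second track as work space, it then checks $R(b_1\dots b_j,\ n_{k_1+1}\dots n_{k_1+j})$ for $j=1,2,\dots$. It halts at the first failure. ∎

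Write configurations over a finite alphabet $\Gamma\supseteq B\cup\{\circ\}$, with special letters that record the head and its state. Let $\operatorname{step}$ be the length-preserving partial map that performs one move. It is defined on words with exactly one head letter, provided that the state is not halting and the head stays inside the word.

Let $u_1$ be the one-letter word describing the initial head on $\triangleright$, and put

$$u_{k+1}=\operatorname{step}(u_k\,b_k\circ^{n_k}).\tag{3}$$

After $k-1$ moves the head is in the first $k$ tape squares, and $|u_k|\ge k$. So $u_k$ is an initial part of the configuration at that time, beyond which the tape is untouched. The machine never halts if and only if all $u_k$ are defined.

With new letters $\#$ and $\dashv$, a *record* is a word

$$\rho(b,u,n)=\circ\circ\, b\,u\,\#\circ^n\dashv,\qquad b\in B,\ u\in\Gamma^+,\ n\in\mathbb N_0 .$$

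The $k$th record of a computation is $\rho(b_k,u_k,n_k)$. For the computation in which all $b_k=\mathbf0$ and all $n_k=0$, we denote it by $\rho^0_k$. Its length is $k+5$.

### 3.2 TESTS AND THEIR ENFORCEMENT

Let $\mathcal T=\{g,h,e,r_0,r_1,r_2\}$ be six new letters, called *triggers*. Each trigger $s$ has a new *twin* letter $\tilde s$, which is not a trigger. With one more letter $\star$, set

$$\mathcal A=\Gamma\cup\{\star,\#,\dashv\}\cup\mathcal T\cup\tilde{\mathcal T}.$$

A sequence has *level* $k\in\mathbb N$ if its first $\star$ is at position $k+3$. An *$s$ of level $k$* is a position where a sequence with first letter $s$ and level $k$ begins.

The triggers have the following roles. A $g$ of level $k$ carries the digit $b_k$, and the letters $r_i$ measure the average digit. An $h$ of level $k$ must repeat until an $e$ of level $k$ appears. That $e$ must be followed by the $k$th record of a computation.

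**The tests:** The *trigger pairs* are $(g,g)$, $(h,h)$, $(g,e)$, $(e,e)$ and $(g,r_i)$ for $i=0,1,2$. When $(x_1,y_1)$ is a trigger pair, a deterministic test reads $(x_1,y_1),(x_2,y_2),\dots$. It may reject, run forever, or stop with a *verdict*. Every test rejects unless $x_2=\circ$.

The first four tests begin by comparing the levels $k$ of $x$ and $k'$ of $y$. They read until a $\star$ appears in either sequence, and reject if this happens before position 4. If the $\star$ appears only in $x$, they read one more pair. This distinguishes four cases:

$$\textsf{one}:\ k=k'=1,\qquad\textsf{same}:\ k=k'\ge2,\qquad\textsf{next}:\ k'=k+1,\qquad\textsf{other}.$$

These four tests stop here unless stated otherwise.

- **Test $(g,g)$.** The verdict is the case.
- **Test $(h,h)$.** The verdict is the case. In case $\textsf{next}$, the test first continues to the second $\star$ of $y$. It rejects unless $x_{k+4}\in\{h,e\}$ and the second $\star$ of $x$ is exactly two positions before that of $y$. If $k=1$, it also requires the second $\star$ of $x$ to be at position 8.
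- **Test $(g,e)$.** If $k=k'$, the test reads three more pairs and rejects unless $y_{k+6}=x_3$. The only verdict is $\textsf{ok}$.
- **Test $(e,e)$.** In case $\textsf{next}$, the test requires the first $\star$ of $x$ to be followed by a record $\rho(b,u,n)$, with $u=u_1$ if $k=1$. It requires the first $\star$ of $y$ to be followed by $\circ\circ\,b'\operatorname{step}(u\,b\circ^n)\,\#$ for some $b'\in B$. It stops at this $\#$, and rejects if a requirement fails. The only verdict is $\textsf{ok}$.
- **Test $(g,r_i)$.** The test reads three pairs and rejects unless $x_3\in B$. The verdict is coordinate $i$ of $x_3$.

Each test needs only finite memory. For $(e,e)$, the automaton stores $b$, substitutes it for the $\#$ in $x$, and checks one local machine move with a bounded delay. The final $\#$ in $y$ comes one position after the $\dashv$ in $x$.

A *type* $\tau$ is a trigger pair together with one of its verdicts. Let $L_\tau$ be the set of interleaved words $x_1y_1\dots x_\ell y_\ell$ on which that test stops with that verdict at step $\ell$. Each $L_\tau$ is regular. The languages $L_\tau$ are disjoint and their union $L$ is prefix-free. Every word in $L$ has length at least six and third letter $\circ$.

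**Labels:** For each type $\tau$, with trigger pair $(s,s')$, fix a deterministic finite automaton for $L_\tau$. Let $\delta_\tau$ be its transition function and $q_\tau$ its state after reading $ss'$. The alphabet $\mathcal C$ consists of an *idle* label $\bot$ and all pairs $(\tau,q)$, where $q$ is a state of the automaton for $\tau$.

**Definition 2 (Legal cells).** A cell $((a,c),(a',c'))$ is *legal* if one of the following holds.

1. $c=c'=\bot$, and $(a,a')$ is not a trigger pair.
2. $c=\bot$ and $c'=(\tau,q_\tau)$, and $(a,a')$ is the trigger pair $(s,s')$ of $\tau$ or its twin $(\tilde s,\tilde s')$.
3. $c=(\tau,q)$ and $(a,a')$ is not a trigger pair. Moreover, either $c'=(\tau,\delta_\tau(q,a'))$, or $c'=\bot$ and $\delta_\tau(q,a')$ is accepting.

The *start cell* of $\tau$ is $\sigma_\tau=((s,\bot),(s',(\tau,q_\tau)))$.

**Lemma 3.** *Let $(A_t,C_t)$ be stationary, with window law $p$ supported on legal cells. Almost surely, if $(A_0,A_1)$ is a trigger pair, its test on the sequences (2) stops with a verdict. The probability of obtaining type $\tau$ is $p(\sigma_\tau)$.*

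*Proof.* A legal cell containing a trigger pair is a start cell $\sigma_\tau$. In particular $C_0=\bot$, so by Poincaré recurrence there is almost surely a first $t\ge2$ with $C_t=\bot$. Rule 3 gives $A_0\dots A_t\in L_\tau$. The test is deterministic, so its outcome is $\tau$. ∎

**Marking:** To *mark* an occurrence of $w\in L_\tau$ means to label its first and last positions by $\bot$. Every other position $j$ gets the label $(\tau,q)$, where $q$ is the state after reading $w_1\dots w_j$.

Let $v(w)$ be the vector of cell counts of the marked word, minus the vector of cell counts of $w$ with all labels idle. Then $\|v(w)\|_1\le2|w|$.

The *twin* $\tilde w$ is obtained by replacing the first two letters of $w$ by their twins. We mark it with the labels of $w$ and define $v(\tilde w)$ in the same way. Only the first two cells of $w$ and $\tilde w$ differ, and $w_3=\circ$. Therefore

$$v(w)=v(\tilde w)+d_\tau\qquad(w\in L_\tau),\tag{4}$$

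where the integer vector $d_\tau$ depends only on $\tau$.

Legality forces every trigger pair to start a test, whereas marking a twin is optional. We use this freedom to cancel the effect of the witness on the window law.

### 3.3 CONSTRUCTING THE SOLUTIONS

Put $\theta_0=1$. Given $\gamma>0$ and $K\in\mathbb N$, define $t_\tau(\theta)$ as follows.

| Trigger pair | Verdicts | $t_\tau(\theta)/\gamma^2$ |
|---|---|---|
| $(g,g)$ and $(h,h)$ | $\textsf{one},\ \textsf{same},\ \textsf{next},\ \textsf{other}$ | $\frac14,\ \frac1{12},\ \frac16,\ \frac12$ |
| $(g,e)$ and $(e,e)$ | $\textsf{ok}$ | $1$ |
| $(g,r_i)$ | $1,\ 0$ | $2^{-K}\theta_i,\ 1-2^{-K}\theta_i$ |

**Lemma 4.** *There are a rational $\gamma>0$, an integer $K$ and an affine map $\theta\mapsto p_\theta$ with rational coefficients such that the following holds for every $\theta\in[0,1]^2$. The vector $p_\theta$ belongs to $\mathcal M_{\rm Markov}$, is supported on legal cells, and satisfies $p_\theta(\sigma_\tau)=t_\tau(\theta)$ for all $\tau$. If $\theta\in S$, then $p_\theta\in\mathcal M_{\rm mix}$.*

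*Proof.* For $k\in\mathbb N$ and $N\in\mathbb N_0$, define the words

$$\langle s,k\rangle=s\circ^{k+1}\star,\qquad G_k(b)=g\circ b\circ^{k-1}\star\circ\circ\circ,$$

$$H_{k,N}(\rho)=\langle\tilde h,k\rangle\,\langle h,k\rangle^N\,\langle e,k\rangle\,\rho\,\circ .$$

**Step 1: a finite family of twins.** Run the test $(h,h)$ on sequences beginning with

$$\langle h,k\rangle^{N+1}\langle e,k\rangle\circ\circ\qquad\text{and}\qquad\langle h,k'\rangle^{N'+1}\langle e,k'\rangle\circ\circ .$$

It stops with a verdict within the displayed letters. In case $\textsf{next}$ it reads $2k+8$ pairs, and the second stars are at positions $2k+6$ and $2k+8$.

Let $W_h$ be the set of resulting words of $L$, over all $k,k',N,N'$. All of them already arise with $N,N'\le2$. Replacing either sequence by a periodic one, $\langle h,k\rangle\langle h,k\rangle\cdots$, produces no new words.

Let $W$ consist of $W_h$ and all words of $L$ that have no letter of $\mathcal T\cup\tilde{\mathcal T}$ after position 2. Every word of $W$, and its twin, has the following property:

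> $(*)$ Its last letter is not in $\mathcal T\cup\tilde{\mathcal T}$, and its first two letters are its only adjacent pair of letters from $\mathcal T\cup\tilde{\mathcal T}$.

Only $W_h$ needs checking. There, later triggers can occur only at $x_{k+4}$ and, in case $\textsf{next}$, at $y_{k+5}$ and $x_{2k+7}$. The neighbours of $y_{k+5}$ in the interleaved word are $x_{k+5}$ and $x_{k+6}$. None of these three triggers is the last letter. This proves $(*)$.

By $(*)$ and prefix-freeness, distinct occurrences of words of $W$ or their twins in any sequence are disjoint.

The space $V=\operatorname{span}\{v(\tilde w):w\in W\}$ is finite-dimensional. Choose a finite $W_0\subseteq W$ such that the vectors $v(\tilde w)$, $w\in W_0$, form a basis. Choose $\kappa$ such that every coordinate of any $F\in V$ in this basis has absolute value at most $\kappa\|F\|_1$.

For each $w\in W_0$, choose two words $\beta_w,\beta'_w$ as follows, so that reading them alternately begins with $\tilde w$.

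- If $w\in W_h$, take words $H_{k,N}(\rho^0_k)$ and $H_{k',N'}(\rho^0_{k'})$ with $N,N'\le2$. Let $K_0\ge1$ bound all levels used in these choices.
- Otherwise, take the subsequences of $\tilde w$ at odd and at even positions. We call these words *decoys*. They contain no trigger.

**Step 2: blocks and intensities.** Let $K\ge K_0$. We fix $\gamma$ in this step and $K$ in Step 5.

Choose $b\in B^{\mathbb N}$ with $b_1=\dots=b_K=\mathbf0$ and $\operatorname{val}(b)=2^{-K}(1,\theta_1,\theta_2)$. If $\theta\in S$, Lemma 2 gives a non-halting computation with $n_1=\dots=n_K=0$. Let $\rho_k$ be its records, so that $\rho_k=\rho_k^0$ for $k\le K$. For $k>K$, put $N_k=|\rho_k|$ if $\theta\in S$, and $N_k=\infty$ otherwise.

We now list *blocks* and their *intensities*. Separate entries count as different blocks even if they spell the same word. The *mass* of a block is its intensity times its length.

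- For every $k$, take $G_k(b_k)$ with intensity $\gamma2^{-k}$.
- For $k\le K$ and $N\in\{0,1,2\}$, take $H_{k,N}(\rho_k^0)$ with intensity $\gamma2^{-k}/3$.
- For $k>K$ and $\theta\in S$, take $H_{k,N_k}(\rho_k)$ with intensity $\gamma2^{-k}/N_k$. If $\theta\notin S$, take instead a *circular block* $\langle h,k\rangle$ with intensity $\gamma2^{-k}$.
- For $k>K$, take a further copy of $H_{1,0}(\rho^0_1)$ with intensity $\gamma2^{-k}(1-1/N_k)$.
- Take each word $r_i\circ\circ$ and each decoy with intensity $\gamma$.

Counting letters with these intensities, both $g$ and $h$ have frequency $\gamma2^{-k}$ at level $k$. Every trigger has total frequency $\gamma$.

The blocks listed for an index $k\le K$ have total mass at most $\gamma2^{-k}(6k+24)$. For $k>K$ the bound is $\gamma2^{-k}(4k+32)$, because the choice $N_k=|\rho_k|$ compensates for the length of the record. Both bounds are at most $36\gamma k2^{-k}$. Hence the total mass is at most $\gamma M$, for a constant $M$ independent of $K$, $\theta$ and the computation.

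Fix a rational $\gamma>0$ with $\gamma M<(1-6\gamma)/(|\mathcal A|-6)$. Add a one-letter block for each non-trigger letter, with the positive intensity that raises its frequency to $(1-6\gamma)/(|\mathcal A|-6)$. The total mass is now one. The letter frequencies form a fixed rational probability vector $\pi$.

Call the blocks listed for indices $k>K$ *high*, and all others *low*. The high blocks have total mass at most

$$\varepsilon_K=36\gamma\sum_{k>K}k2^{-k}=36\gamma(K+2)2^{-K}.\tag{5}$$

**Step 3: the latent chain.** A state is a block together with a position in it. The chain advances through the block. At the end of a non-circular block, it draws a new non-circular block with probability proportional to intensity. A circular block repeats forever, and we regard the whole periodic sequence as one block.

Giving each state the intensity of its block defines a stationary distribution. If $\theta\in S$, there are no circular blocks and the chain is irreducible. It is aperiodic because there are one-letter blocks.

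We also attach to each newly drawn block independent bits, one for each $w\in W_0$. Their success probabilities are chosen below, and we discard states of probability zero. This preserves countability and, for $\theta\in S$, irreducibility and aperiodicity.

Let $U$ interleave two independent stationary copies of this chain. Let $A_t$ be the current letter of $U_t$.

**Step 4: the labels.** Whenever $(A_t,A_{t+1})$ is a trigger pair, its test stops with a verdict inside the two current blocks:

- For $(h,h)$, this was shown in Step 1.
- For $(g,g)$ and $(g,r_i)$, it is immediate.
- For $(g,e)$, a $g$ and an $e$ of level $k$ carry the same digit $b_k$.
- For $(e,e)$, records at consecutive levels satisfy (3).

The blanks at the ends of $G_k$ and $H_{k,N}$ supply the extra letters that these tests read. In every case the test word belongs to $W$. Mark all these occurrences.

In addition, for $w\in W_0$, mark $\tilde w$ when the low blocks $\beta_w,\beta'_w$ start at times $t,t+1$ and the $w$-bit of the first block is one. The two blocks start there with probability at least

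$$2\eta:=(\gamma2^{-K_0}/3)^2 .$$

By choosing the bit probabilities, we can thus give the marked occurrences of each $\tilde w$ any frequency $m_w\in[0,2\eta]$. Label all remaining positions by $\bot$.

Marked occurrences are disjoint, so this defines $C$. All cells are legal by $(*)$. If $C_t\ne\bot$, then $t-1$ and $t$ lie in the same marked occurrence. That occurrence lies in the two blocks described by $U_{t-1}$ and $U_t$. Hence $C_t$ is a fixed function of $(U_{t-1},U_t)$.

Lemma 1 now shows that the window law $p$ lies in $\mathcal M_{\rm Markov}$, and in $\mathcal M_{\rm mix}$ if $\theta\in S$.

**Step 5: removing the dependence on the witness.** Let $f(w)$ be the probability that $w\in W$ occurs at time 0. The frequencies in Step 2 and the independence of the two copies give

$$p(\sigma_\tau)=\sum_{w\in W\cap L_\tau}f(w)=t_\tau(\theta).$$

For the first row of the table, this uses $\sum_{k\ge2}4^{-k}=\frac1{12}$ and $\sum_{k\ge1}2^{-2k-1}=\frac16$.

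Let $p_\bot$ be the law with letters distributed as $\pi\otimes\pi$ and both labels idle. Marking changes only cells inside the marked occurrence. By stationarity and (4),

$$p=p_\bot+\sum_\tau t_\tau(\theta)d_\tau+\sum_{w\in W}f(w)v(\tilde w)+\sum_{w\in W_0}m_wv(\tilde w).\tag{6}$$

The series converges absolutely, since disjointness gives $\sum_wf(w)|w|\le1$.

Split the sum over $W$ as $F_{\rm low}+F_{\rm high}$. The first part counts occurrences in two low blocks, and the second counts those involving a high block.

There are finitely many low blocks containing triggers. Their words and rational intensities do not depend on $\theta$ or the computation. Thus $F_{\rm low}$ is a fixed rational vector.

An occurrence involving a high block has at least half of its letters in high blocks. By (5), such occurrences cover a given time with probability at most $2\varepsilon_K$. Therefore $F_{\rm high}\in V$ and $\|F_{\rm high}\|_1\le4\varepsilon_K$.

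The constants $\gamma,\kappa,\eta$ do not depend on $K$. Fix $K\ge K_0$ with $4\kappa\varepsilon_K\le\eta$. Then

$$F_{\rm high}=\sum_{w\in W_0}\zeta_wv(\tilde w)\qquad\text{with }|\zeta_w|\le\eta.$$

The bits do not affect $A$, and hence do not affect $F_{\rm high}$. So we may choose $m_w=\eta-\zeta_w$. Equation (6) becomes

$$p=p_\theta:=p_\bot+\sum_\tau t_\tau(\theta)d_\tau+F_{\rm low}+\eta\sum_{w\in W_0}v(\tilde w).$$

This is a fixed affine function of $\theta$ with rational coefficients. ∎

### 3.4 MIXING FORCES AN INFINITE COMPUTATION

**Lemma 5.** *Suppose that a solution satisfying (A0)–(A4) has window law $p_\theta$. Then the machine of Lemma 2 never halts on some input $(b,n)$ with $\operatorname{val}(b)=2^{-K}(1,\theta_1,\theta_2)$. This input can be chosen such that, for all $k,m\in\mathbb N$,*

$$\alpha(2m)\le\gamma^24^{-k-1}\quad\Longrightarrow\quad n_k\le\gamma^{-2}4^{k+1}(2k+5+m).\tag{7}$$

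*Proof.* By the theorem of Hochsprung et al. [2024], the sequences $x,y$ in (2) are independent. They have the same shift-invariant law $\mu$. By Lemma 3, almost every test gives a verdict, and type $\tau$ has probability $t_\tau(\theta)$. Summing over verdicts shows that every trigger has probability $\gamma$.

**Step 1: the distribution of levels.** Fix $s\in\{g,h\}$. Let $\gamma a_k$ be the probability that $x$ begins with an $s$ of level $k$. The test $(s,s)$ gives

$$a_1^2=\tfrac14,\qquad\sum_{k\ge2}a_k^2=\tfrac1{12},\qquad\sum_{k\ge1}a_ka_{k+1}=\tfrac16 .$$

Consequently,

$$\sum_{k\ge1}(a_k-2a_{k+1})^2=\tfrac14+\tfrac5{12}-\tfrac46=0 .$$

Thus $a_k=2^{-k}$. These numbers sum to one, so almost every $s$ has a level.

**Step 2: repetition.** Let $j(x)$ be the position of the second $\star$ of $x$. Consider pairs $(x,y)$ that both begin with $h$ and have levels $k$ and $k+1$. For almost all of them, the test $(h,h)$ gives

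$$x_{k+4}\in\{h,e\},\qquad j(y)=j(x)+2,\qquad j(x)=8\ \text{ if }k=1.$$

Every level has positive probability. Fubini's theorem and induction on $k$ therefore give $j(x)=2k+6$ almost surely at level $k$. By shift invariance, almost every $h$ of level $k$ is followed, $k+3$ positions later, by an $h$ or an $e$ of level $k$.

**Step 3: every level has an exit.** Let $\xi_k$ be the probability that $x$ begins with an $e$ of level $k$. Let $E$ be the event that $x$ has an $h$ of level $k$ at position 1. Let $F$ be the event that it has an $h$ of level $k+1$ at position $k+3+m$. These events are separated by $2m$ time steps of $\boldsymbol X$, so

$$\mu(E\cap F)\ge\gamma^22^{-2k-1}-\alpha(2m).$$

Suppose that $E$ occurs and that no position up to $2k+5+m$ is an $e$ of level $k$. By Step 2, almost surely every multiple of $k+3$ up to that position carries a $\star$. On $F$, however, the $k+3$ consecutive positions $k+3+m,\dots,2k+5+m$ carry none. So $F$ cannot occur. A union bound gives

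$$(2k+5+m)\,\xi_k\ge\gamma^22^{-2k-1}-\alpha(2m).\tag{8}$$

By (A4), $\xi_k>0$ for every $k$.

**Step 4: reading the computation.** Since $\xi_{k+1}>0$, the test $(e,e)$ shows that almost every $e$ of level $k$ has a record after its $\star$. There are countably many records. Among those with positive probability at level $k$, choose one with the fewest blanks between $\#$ and $\dashv$. Write it as $\rho(b_k,u_k,n_k)$.

By independence, the chosen records at levels $k$ and $k+1$ are tested against each other with positive probability. So $u_1$ is the initial word and (3) holds for all $k$. The machine never halts on $(b,n)$.

Likewise, the test $(g,e)$ shows that almost every $g$ of level $k$ carries the digit $b_k$. By Step 1, the test $(g,r_i)$ gives verdict 1 with probability $\gamma^2$ times coordinate $i$ of $\operatorname{val}(b)$. Comparing with the table yields $\operatorname{val}(b)=2^{-K}(1,\theta_1,\theta_2)$.

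Finally, the $\star$ of almost every $e$ of level $k$ is followed by at least $n_k$ letters other than $\star$. Two such occurrences of $e$ are therefore more than $n_k$ positions apart, which gives $n_k\xi_k\le1$. Together with (8), this proves (7). ∎

*Proof of Theorem 1.* Lemma 4 gives the first claim and the "if" part of the second. The map is injective because its start cells determine $\theta$. If $p_\theta\in\mathcal M_{\rm mix}$, Lemma 5 gives a non-halting input with $\operatorname{val}(b)=2^{-K}(1,\theta_1,\theta_2)\ne0$. By Lemma 2, $b\in\mathcal S$, and hence $\theta\in S$. ∎

**Remark 1.** The mixing solutions in Lemma 4 have countably many latent states and are $\beta$-mixing (see Section A.1). Theorem 1 therefore remains true if either requirement is added to the definition of $\mathcal M_{\rm mix}$.

## 4 APPLICATION TO CONSTRAINTS AND MIXING RATES

We now apply Theorem 1 to one universal set. The following upper bound, proved in Section A.3 of the SM, shows that the resulting complexity is the largest possible.

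**Lemma 6.** *For all finite alphabets, $\mathcal M_{\rm mix}$ is $\Sigma^1_1$, and in particular analytic.*

**Theorem 2.** *There is one pair of finite alphabets $\mathcal A,\mathcal C$ for which the model (1) has all of the following properties.*

1. *For every analytic $T\subseteq[0,1]$, there is an injective affine map $\ell:[0,1]\to\mathcal M_{\rm Markov}$ with $\ell^{-1}(\mathcal M_{\rm mix})=T$. In particular, $\mathcal M_{\rm mix}$ is not Borel.*
2. *The set of rational points of $\mathcal M_{\rm mix}$ is $\Sigma^1_1$-complete.*
3. *There is a rational $p\in\mathcal M_{\rm mix}$ with the following property. For every solution satisfying (A0)–(A4) with window law $p$, and every computable sequence of positive rationals $a_m\to0$, we have $\alpha(m)>a_m$ for infinitely many $m$.*

*Proof.* Take $Y$ and $J$ from (D2) and (D3), and apply the construction to the $\Sigma^1_1$ set

$$S=\Big\{\Big(\sum_jz_j3^{-j},\,s\Big):(z,s)\in Y\Big\}\ \cup\ \{(1,1/j):j\in J\}.$$

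The map $z\mapsto\sum_jz_j3^{-j}$ is injective on $\{0,1\}^{\mathbb N}$ and takes values in $[0,\frac12]$.

*Claim 1.* Every analytic $T$ is the section of $S$ at some $\theta_1$. Take $\ell(s)=p_{(\theta_1,s)}$. If $\mathcal M_{\rm mix}$ were Borel, every such $T$ would be Borel, contrary to (D2).

*Claim 2.* The map $j\mapsto p_{(1,1/j)}$ is a computable reduction from $J$. Lemma 6 gives the upper bound.

*Claim 3.* Let $S_0$ be the set of rational $\theta\in[0,1]^2$ for which there are a total computable function $\varphi$ and a non-halting input $(b,n)$ with

$$\operatorname{val}(b)=2^{-K}(1,\theta_1,\theta_2)\qquad\text{and}\qquad n_k\le\varphi(k)\ \text{ for all }k.$$

The equation for $\operatorname{val}(b)$ holds if and only if, for every $j$, its $j$th partial sum is within $2^{-j}$ of the target in each coordinate. For fixed $\theta$ and $\varphi$, these inputs are thus the infinite paths of a computable, computably bounded tree. By König's lemma, the existence of a path is an arithmetical condition on $\theta$ and an index of $\varphi$.

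Hence $S_0$ is arithmetical. It is contained in $S$ by Lemma 2. By (D3), $S\cap\mathbb Q^2$ is not arithmetical, so there is a rational $\theta\in S\setminus S_0$.

Put $p=p_\theta$. Suppose that a solution as in the claim has $\alpha(m)\le a_m$ for all large $m$. After changing finitely many $a_m$, this holds for all $m$. Given $k$, we can search for an $m$ with $a_{2m}\le\gamma^24^{-k-1}$. Then (7) gives a computable bound on $n_k$. So $\theta\in S_0$, a contradiction. ∎

**Remark 2.** Conditional independencies, nested Markov constraints, polynomial and entropic inequalities, and feasibility of a finite linear or semidefinite program are all Borel conditions on $p$. By Claim 1, no combination of them using complements and countable unions or intersections describes $\mathcal M_{\rm mix}$. This includes imposing such conditions for cutoff graphs of all sizes at once.

**Remark 3.** Mixing is often assumed with a geometric or polynomial rate. By Claim 3, such a strengthening of (A4) changes the set of window laws, and even the set of rational window laws. This remains so if all computable rates are allowed.

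## 5 CONCLUSION AND OUTLOOK

For the graph $\mathcal G$ and windows of length two, we determined how far the Markov property of Hochsprung et al. [2024] can be completed. Together with (A0)–(A3), it yields every closed constraint that mixing yields, and the model can be approximated effectively. An exact Borel description is impossible for suitable alphabets.

Our alphabets contain the symbols of a Turing machine, and we have not tried to make them small. The construction also uses infinitely many latent states. It remains open which full time graphs have Borel window models, and whether a non-Borel model occurs with binary observations and a short window.

---

# Supplementary Material

## A PROOFS

### A.1 PROOF OF LEMMA 1

Embed the state space in $\mathbb R$. Write each of the three kernels as a measurable function of its arguments and a uniform noise variable. For each $n$, draw $U_{-n-1}$ and $U_{-n}$ independently from the stationary distribution, and run (1) with fresh independent noise. The laws of $(\boldsymbol X_t,\boldsymbol\epsilon_t)_{t>-n}$ are consistent in $n$. Kolmogorov's extension theorem gives a solution with the required law that satisfies (A0)–(A3).

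Any finite set of variables lies in a time interval $(-n,n]$. The variables in this interval, together with the independent roots $U_{-n-1}$ and $U_{-n}$, form a finite acyclic structural causal model on a subgraph of $\mathcal G$. A d-separation in $\mathcal G$ also holds in that subgraph. The Markov property for finite graphs [Lauritzen et al., 1990] gives the conditional independence.

Now let the chain be irreducible and aperiodic. The conditional law of $(U_{m-1},U_m)$ given $(\boldsymbol X_t)_{t\le0}$ converges almost surely in total variation to its stationary law. For $m\ge2$, the future $(\boldsymbol X_t)_{t\ge m}$ is generated from this pair and independent noise. Dominated convergence gives $\beta$-mixing, and hence (A4). ∎

### A.2 PROOF OF PROPOSITION 1

Take a globally Markov solution with window law $p$. Let $k_A$ and $k_C$ be the kernels defined by $f_A$ and $f_C$. For a cell $z=((a,c),(a',c'))$, put

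$$\Psi_z(u;u',u'')=k_A(a\mid u)\,k_C(c\mid u',u)\,k_A(a'\mid u'')\,k_C(c'\mid u,u'').$$

By (A0) and (A3), $p(z)=\mathbb E\,\Psi_z(U_0;U_{-1},U_1)$. By the Markov property, $U_0$ is independent of $(U_{-1},U_1)$.

Draw $N$ independent copies $(u_{i,1},\dots,u_{i,N+1})$ of $(U_2,U_4,\dots,U_{2N+2})$. Let $Q(z)$ be the average of $\Psi_z(u_{i',j'};u_{i,j},u_{i,j+1})$ over $i\ne i'$ and $j,j'\le N$. This is a U-statistic of order two with mean $p(z)$ and a kernel taking values in $[0,1]$. Its variance is at most $2/N$ times that of the symmetrized kernel [Hoeffding, 1948], and hence at most $2p(z)/N$. Therefore

$$\mathbb E\|Q-p\|_{\rm TV}\le\tfrac12\sum_z\sqrt{2p(z)/N}\le\sqrt{D/(2N)}.$$

Fix a sample for which this bound holds.

Define a chain on $\{1,\dots,N\}^2$ as follows. With probability $1/N$ it jumps to a uniform state. Otherwise it moves from $(i,j)$ to $(i,j+1)$, cyclically in $j$. The uniform distribution is stationary, and all transition probabilities are positive. Generate observations by applying $k_A$ and $k_C$ to the values $u_{i,j}$. By Lemma 1, the resulting window law lies in $\mathcal M_{\rm mix}$.

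Its distance from $Q$ is at most $3/N$. Indeed, the two laws can be coupled to agree outside three events, each of probability $1/N$: a jump between times $-1$ and $1$, the value $j=N$ at time $-1$, and equal first coordinates at times $-1$ and $0$.

For the last claim, let the observation kernels on this fixed finite chain vary freely. The resulting window laws form an explicit polynomial image of a product of simplices, so their distance from a rational vector is computable. They lie in $\mathcal M_{\rm mix}$ and approximate all of it within the stated bound. ∎

### A.3 PROOF OF LEMMA 6

Identify $\mathbb R$ with $\{0,1\}^{\mathbb N}$ by a Borel isomorphism, and put $\Omega=(\{0,1\}^{\mathbb N}\times\mathcal A\times\mathcal C)^{\mathbb Z}$. Order the variables by $U_t<A_t<C_t<U_{t+1}$. We claim that $p\in\mathcal M_{\rm mix}$ if and only if some shift-invariant law $P$ on $\Omega$ satisfies the following conditions:

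1. Its window law is $p$.
2. Its mixing coefficients satisfy $\alpha(m)\to0$.
3. Each of $U_0,A_0,C_0$ is conditionally independent of its predecessors given its parents in $\mathcal G$.

Necessity follows from (A0)–(A4). For sufficiency, write the three conditional laws in condition 3 as functions of the parents and uniform noise. Draw $(\boldsymbol X_t)_{t\le-n}$ from $P$ and continue with fresh noise. The whole process $\boldsymbol X$ then has law $P$, and its joint laws with $(\boldsymbol\epsilon_t)_{t>-n}$ are consistent in $n$. Their Kolmogorov extension is a solution satisfying (A0)–(A4).

Encode $P$ by the sequence of its values on clopen sets. Being a shift-invariant probability measure with window law $p$ is arithmetical in this sequence and $p$. So is condition 2, because the supremum defining $\alpha(m)$ can be restricted to clopen sets.

For condition 3, choose computable increasing sequences of finite clopen partitions that generate the σ-fields of the parents and of the predecessors. By martingale convergence, the condition says the following: for each clopen event about the variable in question, the $L^1$ distance between its conditional probabilities given the two $n$th partitions tends to zero. This too is arithmetical.

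Thus $\mathcal M_{\rm mix}$ is a projection of an arithmetical set, and so it is $\Sigma^1_1$. ∎
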